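# Inference for Sufficient Dimension Association with Many Slices: The Sharp Sparsity Condition and Its Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Sufficient dimension association (SDA) measures the conditional association between a response and one of $p$ Gaussian predictors through $H$ slices of the response. Ye, Rakshe and Liang stated a central limit theorem for a plug-in SDA estimator under the condition $Hs\log p=o(\sqrt n)$, where $s$ is the sparsity of a row of the precision matrix. We show that the plug-in estimator has a non-negligible bias, even when $s$ and $H$ are fixed. We then construct a corrected estimator that is jointly Gaussian, up to a vanishing Euclidean error, whenever $\max(H,s\log p)=o(\sqrt n)$. The regression may be nonlinear and dense, and the result covers fixed alternatives as well as the null. When $s^2$ is polynomially smaller than $p$, no estimator can weaken the sparsity condition. A polynomial-time version requires $(s\log p)^2(1+\sqrt{H/\log p})=o(n)$. We obtain a trade-off between these two versions and a matching bias lower bound for estimators of low interaction order.

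## 1 Introduction

Studies in genomics and imaging often record thousands of predictors on a few hundred subjects. The investigator wants to know whether a given predictor is related to the outcome once the others are taken into account. A sparse linear model for the outcome can be hard to defend, whereas a sparse graphical model for the predictors is often plausible.

Ye, Rakshe and Liang (2024), hereafter YRL, proposed the sufficient dimension association for this situation. Following sliced inverse regression (Li, 1991), they divide the response into $H$ slices. They then take the covariance of each slice indicator with the residual of the chosen predictor given the others. Their Theorem 1 asserts joint asymptotic normality of a LASSO plug-in estimator. Its sparsity condition becomes stricter in proportion to $H$.

For a scalar target, much is known. Debiasing leaves a standardized remainder of order $s\log p/\sqrt n$ (Zhang and Zhang, 2014), and this order cannot be improved (Cai and Guo, 2017). Bradic, Fan and Zhu (2022) obtained the same rate in dense linear models with a sparse precision row. Bradic et al. (2019), Wang and Shah (2020) and Shah and Bühlmann (2023) also allow one of two regressions to be dense or misspecified. Within sufficient dimension reduction, Zhao and Xing (2022) and Guo et al. (2025) build tests from regressions of the transformed response on the predictors.

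For a target of growing dimension, applying a scalar bound to each coordinate costs a factor $\sqrt H$ in the Euclidean remainder. Van de Geer and Stucky (2015) and Mitra and Zhang (2016) treat groups of coefficients jointly in a linear model with independent Gaussian errors. With the chosen predictor as the response, that model describes the SDA null hypothesis but not a general alternative.

This article shows that the factor depending on $H$ can be removed altogether. With $k=s\log p$, the sparsity requirements compare as follows.

| Result | Sparsity requirement |
|---|---|
| YRL, Theorem 1, as stated | $k^2H^2=o(n)$ |
| Scalar bounds applied to each slice | $k^2H=o(n)$ |
| Mitra and Zhang (2016), condition (2.29) with ungrouped nuisance | $k^2(1+H/\log p)=o(n)$ |
| This article, polynomial time | $k^2(1+\sqrt{H/\log p})=o(n)$ |
| This article, unrestricted time | $k^2=o(n)$, which is necessary |

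Several ingredients come from earlier work. Bradic, Fan and Zhu (2022) denoise a marginal covariance before debiasing, and Wang and Shah (2020) balance it using an auxiliary sample. Our matrix norm extends the dual of the sparse PCA relaxation of d'Aspremont et al. (2007), and Ding et al. (2024) study a similar time trade-off for sparse PCA. Our lower bounds combine a sparse mixture, as in Cai and Guo (2017), with the low-degree method (Hopkins, 2018; Brennan et al., 2021). Xie and Huang (2026) study computational barriers for a single linear functional.

Section 2 defines the model and exhibits the plug-in bias. Section 3 gives the estimator, its Gaussian approximation and the resulting test. Section 4 examines the sharpness of the conditions, and Section 5 discusses limitations. Longer proofs are in the Appendix.

## 2 Sufficient Dimension Association

### 2.1 Assumptions and notations

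We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The data are $n$ independent copies of $(X,Y)$, where $X\sim N(0,\Sigma)$ in $\mathbb R^p$. Fix an index $i$, put $W=X_{-i}$ and $\Sigma_W=\operatorname{Cov}(W)$, and write
$$X_i=\zeta^\top W+Z,\qquad Z\text{ independent of }W.$$

Let $L\in\{1,\dots,H\}$, with $H\ge2$, be the index of the slice containing $Y$. Let $p_h=P(L=h)$ and $g=\sqrt H\,e_L$, where $e_h$ is the $h$th coordinate vector. The SDA of YRL is $\nu_h=\mathrm E\{Z\,1(L=h)\}$. We use the rescaled vector $\theta$ and the matrix $M$ given by
$$\theta=\mathrm E(Zg)=\sqrt H\,\nu,\qquad M=\mathrm E(Wg^\top).$$
The hypothesis that $Y$ and $X_i$ are independent given $W$ implies $\theta=0$.

Fix $K\ge4$ and an integer $1\le s\le p-1$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(A1)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\zeta$ has at most $s$ nonzero entries.

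**(A2)** $1/K\le Hp_h\le K$ for every $h$.

**(A3)** $\operatorname{Var}\{Z(a^\top g-b^\top W)\}\ge\|a\|^2/K$ for all $a\in\mathbb R^H$ and $b\in\mathbb R^{p-1}$.

Condition (A2) is condition (C6) of YRL. Condition (A3) keeps the limiting covariance invertible. For a suitable $K$, it holds under the null if the canonical correlations between $W$ and $g$ are bounded away from one. It also holds if $HP(L=h\mid X)$ is bounded away from zero.

Let $d$ be the smallest number of linear combinations of $X$ given which $Y$ is independent of $X$. The value $d=p$ is allowed.

All of $p,s,H$ and the law $P\in\mathcal P$ may depend on $n$, and $p\to\infty$. Our convergence statements hold along every such sequence of laws, and hence uniformly over $\mathcal P$. Unless stated otherwise, constants $C$ depend only on $K$.

We write $S_n\approx N(0,I_H)$ if $S_n$ can be coupled with $\xi_n\sim N(0,I_H)$ so that $\|S_n-\xi_n\|=o_p(1)$. Equivalently, the Lévy–Prokhorov distance between the two laws tends to zero. For fixed $H$ this is convergence in distribution.

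We use one standard fact about the LASSO (Bickel et al., 2009; Raskutti et al., 2010). Regress $X_i$ on $W$ using $m$ observations and penalty $C_1\sqrt{\log p/m}$, where $C_1=C_1(K)$ is large enough. If (A1) holds and $k=o(m)$, then with probability tending to one the error $\delta=\hat\zeta-\zeta$ satisfies
$$\|\delta\|+\|\delta\|_1/\sqrt s\le C\sqrt{k/m}.\tag{1}$$

### 2.2 Bias of the plug-in estimator

YRL use $\hat\nu_h=n^{-1}\sum_j1(L_j=h)(X_{i,j}-\hat\zeta^\top W_j)$, with $\hat\zeta$ fitted on the full sample. The proof of their Lemma 1 applies a concentration inequality to $1(L=h)W$ as though it had mean zero. This fails unless $M=0$, and the conclusion of their Theorem 1 can fail with it.

**Proposition 1.** *Let $p=n$. Let $W\sim N(0,I)$, $Z\sim N(0,1/2)$ and $e\sim N(0,1)$ be independent, and let $w$ be the first coordinate of $W$. Put $X_i=w/\sqrt2+Z$ and $Y=w+e$, with slices $\{Y>0\}$ and $\{Y\le0\}$. Then $\nu=0$, but with penalty $\lambda=C_1\sqrt{\log p/n}$ we have $\sqrt n\,\hat\nu_1\to\infty$ in probability.*

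*Proof.* By (1), $\|\delta\|_1=O_p(\lambda)$, so $\hat\zeta_1>0$ with probability tending to one. The optimality condition for this coordinate is $n^{-1}\sum_jw_j(Z_j-\delta^\top W_j)=\lambda$.

The sample means of $wW$ and $1(Y>0)W$ are within $O_p(\lambda)$ of their expectations in the maximum norm. Hence $\delta_1=-\lambda+O_p(n^{-1/2}+\lambda^2)$ and
$$\hat\nu_1=\lambda\,\mathrm E\{w\,1(Y>0)\}+O_p(n^{-1/2}+\lambda^2).$$
The expectation is a positive constant, and $\sqrt n\lambda\to\infty$. ∎

## 3 Statistical Inference

### 3.1 Target of estimation

For fixed $\hat\zeta$ and a fixed $(p-1)\times H$ matrix $B$, we have
$$\mathrm E\{(X_i-\hat\zeta^\top W)(g-B^\top W)\}=\theta-(M-\Sigma_WB)^\top\delta.\tag{2}$$
The choice $B=\Sigma_W^{-1}M$ removes the bias, but this matrix may be too dense to estimate. It suffices, however, to make $M-\Sigma_WB$ small on approximately sparse vectors.

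Choose an integer $1\le t\le s$. For a symmetric matrix $\Lambda$, let $|\Lambda|_t$ be the largest operator norm of its $t\times t$ submatrices, principal or not. For a matrix $F$ with $p-1$ rows, define
$$\|F\|_{(t)}^2=\min\Big\{x+\frac st|\Lambda|_t:\ x\ge0,\ \Lambda=\Lambda^\top,\ FF^\top\preceq xI+\Lambda\Big\}.\tag{3}$$
Put
$$\omega_t=1+\sqrt{\frac H{t\log p}},\qquad \Gamma=H+k\omega_t,\qquad \varepsilon_n^2=\frac{H^2+k^2\omega_t}n .$$
We impose one rate condition.

**(A4)** $\varepsilon_n\to0$, and the tuning sequence $\kappa$ satisfies $\kappa\to0$ and $\varepsilon_n/\kappa^2\to0$.

For example, one may take $\kappa=\varepsilon_n^{1/3}$.

**Algorithm 1 (corrected SDA).** Let $m=\lceil\kappa n\rceil$ and $\rho=1-K^{-2}$. Let $T$ be the smallest positive integer with $\rho^T\le\sqrt{\Gamma/m}$. All batches below are disjoint.

1. Compute the LASSO estimator $\hat\zeta$ on a batch of size $m$.
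2. For $l=0,\dots,T-1$, take a batch of size $m_l=\lceil m\rho^l\rceil$ and do the following.
   - If $l=0$, let $\hat R_0$ be the batch mean of $Wg^\top$.
   - If $l\ge1$, let $\hat R_l=(I-K^{-1}\hat\Sigma_l)A_{l-1}$, where $\hat\Sigma_l$ is the batch mean of $WW^\top$.
   - With $\mu_l=\kappa^{-1}\rho^{l/4}\sqrt{\Gamma/m}$, set
   $$A_l=\arg\min\{\|A\|_F:\ \|A-\hat R_l\|_{(t)}\le\mu_l,\ \|A\|\le K\rho^l\}.\tag{4}$$
   If (4) is infeasible, set $A_l=0$.
3. Put $\hat B=K^{-1}\sum_{l<T}A_l$ and $\phi=(X_i-\hat\zeta^\top W)(g-\hat B^\top W)$.
4. Reserve a batch of size $m$ for variance estimation. Let $\hat\theta$ be the mean of $\phi$ over the remaining $N$ observations.

Step 2 follows the Neumann series for $\Sigma_W^{-1}M$, denoising each term before the next is formed. The batches use $O(\kappa n)$ observations in total, so $N/n\to1$.

By a Schur complement, (4) is a semidefinite program of size $(p^tH)^{O(1)}$. There are $O(\log n)$ such programs, which we treat as solved exactly. The choice $t=1$ gives the polynomial-time version.

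### 3.2 Theoretical properties

The first lemma connects (3) with the bias in (2).

**Lemma 1.** *The function $\|\cdot\|_{(t)}$ is a norm. For conformable $F$, $J$ and $v$,*
$$\|F\|_{(t)}\le\|F\|,\qquad \|FJ\|_{(t)}\le\|F\|_{(t)}\|J\|,\qquad \|F^\top v\|\le\|F\|_{(t)}\big(\|v\|+\|v\|_1/\sqrt s\big).$$

The second lemma bounds the sampling errors in Step 2. It needs no assumption on the distribution of the predictors within slices.

**Lemma 2.** *Assume (A1) and (A2). Let $\hat M$ and $\hat\Sigma$ be the means of $Wg^\top$ and $WW^\top$ over $m'$ observations.*

*(a) $\|M\|\le K$ and $\|M\|_F^2\le K^2\min(d,2\log H)$.*

*(b) If $m'\ge H\log H$, then $\mathrm E\|\hat M-M\|_{(t)}\le C\sqrt{\Gamma/m'}$.*

*(c) If $m'\ge H$, then $\mathrm E\|(\hat\Sigma-\Sigma_W)A\|_{(t)}\le C\|A\|\sqrt{\Gamma/m'}$ for every fixed $(p-1)\times H$ matrix $A$.*

These errors accumulate geometrically over the steps of the algorithm, which gives the next result.

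**Lemma 3.** *Assume (A1), (A2) and (A4). Then $\|\hat B\|\le C$, and with probability at least $1-C\kappa$,*
$$\|M-\Sigma_W\hat B\|_{(t)}\le C\kappa^{-1}\sqrt{\Gamma/m},\qquad\|\hat B\|_F\le C\|M\|_F .$$
*Moreover, there is a nonrandom matrix $B^\circ$ with $\|B^\circ\|\le C$ and $\|\hat B-B^\circ\|_F=O_p(\sqrt\kappa\,\|M\|_F)$.*

We can now state the main result. Let $\mathcal F$ denote the data used in Steps 1 and 2, and let $V=\operatorname{Cov}(\phi\mid\mathcal F)$ for a new observation. Sums below run over the final $N$ observations.

**Theorem 1.** *Assume (A1)–(A4).*

*(a) The estimator has the expansion*
$$\Big\|\sqrt N(\hat\theta-\theta)-\frac1{\sqrt N}\sum_j\{Z_j(g_j-\hat B^\top W_j)-\theta\}\Big\|=o_p(1).$$

*(b) $\sqrt N\,V^{-1/2}(\hat\theta-\theta)\approx N(0,I_H)$.*

*(c) Suppose also that $\kappa\min(d,\log H)\to0$. Then (a) holds with $B^\circ$ in place of $\hat B$, and (b) holds with the nonrandom matrix $\operatorname{Cov}\{Z(g-B^{\circ\top}W)\}$ in place of $V$.*

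The extra condition in (c) is automatic when $d$ or $H$ is bounded. It is not needed for the inference procedures below. Two choices of $t$ give the conditions announced in the Introduction.

**Corollary 1.** *Assume (A1)–(A3) and $H=o(\sqrt n)$, and take $\kappa=\varepsilon_n^{1/3}$. Then (A4), and hence Theorem 1(a) and (b), hold in each of the following cases:*

*(i) $s\log p=o(\sqrt n)$ and $t=\min(s,\lceil H/\log p\rceil)$;*

*(ii) $(s\log p)^2(1+\sqrt{H/\log p})=o(n)$ and $t=1$.*

*Proof.* Case (ii) is immediate. In case (i), either $\omega_t\le2$, or $t=s$ and $k^2\omega_t=k^2+k^{3/2}H^{1/2}=o(n)$. ∎

As an illustration, take $H=n^{2/5}$ and $p$ polynomial in $n$, and ignore logarithms. The condition of YRL allows $s\ll n^{1/10}$, and a factor $\sqrt H$ in the remainder allows $s\ll n^{3/10}$. Corollary 1 allows $s\ll n^{2/5}$ in polynomial time and $s\ll n^{1/2}$ in general.

### 3.3 Standard error estimation

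Let $\hat V$ be the sample covariance matrix of $\phi$ on the reserved batch, with divisor $m$. Using it requires no further condition.

**Theorem 2.** *Under (A1)–(A4), $\hat V$ is invertible with probability tending to one, and*
$$\sqrt N\,\hat V^{-1/2}(\hat\theta-\theta)\approx N(0,I_H).$$
*The approximating Gaussian vector can be taken independent of $\hat V$.*

### 3.4 Hypothesis testing

The norm of a standard Gaussian vector has a density bounded uniformly in the dimension. Theorem 2 therefore has the following consequence.

**Corollary 2.** *Under (A1)–(A4),*
$$\sup_x\Big|P\{N(\hat\theta-\theta)^\top\hat V^{-1}(\hat\theta-\theta)\le x\}-P(\chi^2_H\le x)\Big|\to0 .$$

Thus Wald ellipsoids for $\theta$ have asymptotically exact coverage at every value of $\theta$. Comparing $N\hat\theta^\top\hat V^{-1}\hat\theta$ with a $\chi_H^2$ quantile gives a test of conditional independence with asymptotically exact level.

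## 4 Sharpness of the Conditions

### 4.1 The sparsity level

Let $\bar u$ be the unit vector in $\mathbb R^H$ proportional to $(1,-1,1,-1,\dots)$, with last coordinate zero when $H$ is odd. Since $\bar u^\top g$ and $\|\hat B\|$ are bounded, our estimator has $\bar u^\top\hat V\bar u=O_p(1)$. So the pair $(\hat\theta,n\hat V/N)$ has both properties in the next theorem when $\max(H,k)=o(\sqrt n)$.

**Theorem 3.** *Suppose $s^2\le p^{1-c_0}$ for a fixed $c_0\in(0,1)$, $\log p\le n$, and $\liminf k/\sqrt n>0$. Then there are no estimator $\tilde\theta$ and positive definite matrix estimator $\tilde V$ such that, along every sequence in $\mathcal P$,*
$$\bar u^\top\tilde V\bar u=O_p(1)\qquad\text{and}\qquad\sqrt n\,\tilde V^{-1/2}(\tilde\theta-\theta)\approx N(0,I_H).$$

The laws used to prove this theorem and the next are single-index models. Every row of their precision matrices has at most $s+1$ nonzero entries. Both bounds therefore also apply when the whole precision matrix is sparse, as YRL assume.

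### 4.2 The computational cost

Fix one point in each slice. Let $Q$ be the law under which $X\sim N(0,I)$ and $Y$ is independent of $X$ and uniform on these points.

Say that an estimator has *order $D$* if it is a sum of $Q$-square-integrable terms, each depending on at most $D$ observations. This class contains all polynomials of degree $D$ and all U-statistics of order $D$ with square-integrable kernels.

**Theorem 4.** *Suppose $s^2H\le p^{1-c_0}$ for a fixed $c_0\in(0,1)$, $s^2\log p\le n$, and $k\sqrt H\le n$. Then every estimator $\tilde\theta$ of order $D\ge1$ satisfies*
$$\sup_{P\in\mathcal P}\sqrt n\,\|\mathrm E_P\tilde\theta-\theta(P)\|\ \ge\ c\,\frac k{\sqrt n}\max\Big(1,\frac HD\Big)^{1/4}-Cp^{-c_0/4}\Big\{\frac nH\operatorname{tr}\operatorname{Cov}_Q(\tilde\theta)\Big\}^{1/2},$$
*where $c,C>0$ depend only on $c_0$.*

The last term vanishes when the coordinates of $\tilde\theta$ have variance $O(1/n)$ under $Q$. For such an estimator of order $D\asymp t\log p$, a negligible bias requires $k^2\omega_t=o(n)$. This is exactly the sparsity condition under which Algorithm 1 succeeds with programs of size $(p^tH)^{O(1)}$.

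### 4.3 The number of slices

The restriction $H=o(\sqrt n)$ is already needed by the oracle average that knows $\zeta$.

**Proposition 2.** *Let $H$ be even, $H=o(n)$, and $\liminf H/\sqrt n>0$. There are laws in $\mathcal P$, with $\zeta=0$ and $M=0$, under which $n^{-1/2}\sum_{j\le n}(Z_jg_j-\theta)$ cannot be coupled to any centered Gaussian vector with Euclidean error $o_p(1)$.*

## 5 Discussion

After bias correction, the number of slices and the sparsity enter the central limit theorem for SDA through their maximum rather than their product. The remaining dependence of the sparsity condition on $H$ appears only when computation is restricted.

*Assumptions.* The bounded spectrum in (A1) is stronger than the restricted eigenvalue condition of YRL, and (A3) strengthens their invertibility condition. Their moment condition (C7) is not needed. The algorithm uses the bounds $K$ and $s$. We have not studied its numerical performance or its use in multiple testing.

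*Variance.* The limiting covariance differs from the oracle covariance $\operatorname{Cov}(Zg)$, and we make no efficiency claim. By Lemmas 2 and 3, the correction $Z\hat B^\top W$ has total variance $O(\min(d,\log H))$ with high probability. The oracle score has total variance of order $H$.

*Scope of the lower bounds.* Theorem 3 applies to all estimators, while Proposition 2 concerns only the oracle average. Theorem 4 is an unconditional statement about estimators of order $D$. Reading it as a bound on running time relies on the low-degree heuristic, and we do not claim that Algorithm 1 itself has low order.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The minimum in (3) is attained, and it is zero only when $F=0$. Homogeneity is clear. For $c>0$,
$$(F+G)(F+G)^\top\preceq(1+c)FF^\top+(1+c^{-1})GG^\top .$$
Hence $\|F+G\|_{(t)}^2\le(1+c)\|F\|_{(t)}^2+(1+c^{-1})\|G\|_{(t)}^2$. Optimizing over $c$ gives the triangle inequality.

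The first stated inequality follows by taking $\Lambda=0$. The second follows from $FJJ^\top F^\top\preceq\|J\|^2FF^\top$.

For the third, split $v$ into blocks $v^{(1)},v^{(2)},\dots$ of $t$ coordinates in decreasing order of magnitude. Then $\|v^{(j+1)}\|\le\|v^{(j)}\|_1/\sqrt t$, so
$$v^\top\Lambda v\le|\Lambda|_t\Big(\sum_j\|v^{(j)}\|\Big)^2\le\frac st|\Lambda|_t\big(\|v\|+\|v\|_1/\sqrt s\big)^2 .$$
Combine this with $\|F^\top v\|^2\le x\|v\|^2+v^\top\Lambda v$ for an optimal pair $(x,\Lambda)$. ∎

### A.2 Proof of Lemma 2

We use four published facts.

- **Wishart bound.** If $\mathbf G$ is an $r\times q$ standard Gaussian matrix, then $\|\mathbf G\mathbf G^\top-qI\|\le C\{\sqrt{q(r+x)}+r+x\}$ with probability at least $1-2e^{-x}$ (Vershynin, 2012, Corollary 5.35).
- **Rudelson's inequality.** For independent random vectors $y_1,\dots,y_H$ of any dimension (Vershynin, 2012, Theorem 5.48 and Remark 5.49),
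$$\mathrm E\Big\|\sum_hy_hy_h^\top\Big\|\le C\Big\|\sum_h\mathrm Ey_hy_h^\top\Big\|+C\log(2H)\,\mathrm E\max_h\|y_h\|^2 .$$
- **Talagrand's inequality.** For the standard Gaussian measure $\gamma$, the quadratic Wasserstein distance satisfies $\mathcal W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996). In particular, $\mu\le c\gamma$ implies $\mathcal W_2(\mu,\gamma)^2\le2\log c$.
- **Restriction.** An optimal coupling, conditioned on an event of positive probability, is optimal between its own marginals (Villani, 2009, Theorem 4.6).

*A Gaussian bound.* Let $\mathbf G$ have $r\le H$ independent $N(0,\Sigma')$ columns in $\mathbb R^{p-1}$, with $\Sigma'\preceq KI$. In (3), take $x=KH$ and $\Lambda=\mathbf G\mathbf G^\top-r\Sigma'$.

Every $t\times t$ submatrix lies in a principal submatrix of size $\min(2t,p-1)$, and there are at most $p^{2t}$ of these. The Wishart bound and a union bound give $\mathrm E|\Lambda|_t\le C(\sqrt{Ht\log p}+t\log p)$. Therefore
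$$\mathrm E\|\mathbf G\|_{(t)}^2\le C\Gamma.\tag{5}$$

*A coupling.* Let $U=\Sigma_W^{-1/2}W$. Its law given $L=h$ is at most $\gamma/p_h$. Couple this law optimally with $\gamma$, for each $h$. This gives $U=G+\Delta$, where $G\sim\gamma$ is independent of $L$, and
$$\mathrm E(\|\Delta\|^2\mid L=h)\le2\log(1/p_h),\qquad\mathrm E\Delta\Delta^\top\preceq2\mathrm EUU^\top+2\mathrm EGG^\top=4I.\tag{6}$$

Suppose $\pi=P(\|\Delta\|>x\mid L=h)$ is positive, and condition the coupling on this event. Both marginals are then at most $\gamma/(\pi p_h)$. By the restriction property, their Wasserstein distance is at least $x$. Talagrand's inequality and the triangle inequality give $x\le2\sqrt{2\log\{1/(\pi p_h)\}}$. Thus $\pi\le e^{-x^2/8}/p_h$, and integration yields
$$\mathrm E(\|\Delta\|^4\mid L=h)\le C\log^2(2H).\tag{7}$$

*Part (a).* We have $\Sigma_W\preceq KI$ and $\mathrm Egg^\top\preceq KI$, so $\|M\|\le K$ by Cauchy–Schwarz. Since $M=\Sigma_W^{1/2}\mathrm E(\Delta g^\top)$, (6) gives
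$$\|M\|_F^2\le K\sum_hHp_h^2\cdot2\log(1/p_h)\le2K^2\log H .$$
If $Y$ is independent of $X$ given $d$ linear combinations, Gaussian conditioning places all the vectors $\mathrm E(X\mid L=h)$ in one $d$-dimensional space. So $M$ has rank at most $d$, and $\|M\|_F^2\le K^2d$.

*Part (b).* Apply the coupling independently to each observation. Let $n_h$ be the slice counts and $n_*=\max_hn_h$. Then
$$\mathrm En_*\le\log\sum_h\mathrm Ee^{n_h}\le\log H+2Km'/H\le Cm'/H .$$
Decompose
$$\hat M-M=\frac1{m'}\sum_j\Sigma_W^{1/2}G_jg_j^\top+\Sigma_W^{1/2}F,\qquad F=\frac1{m'}\sum_j\{\Delta_jg_j^\top-\mathrm E(\Delta g^\top)\}.$$
Given the labels, the first term has the law of $\mathbf G\operatorname{diag}(\sqrt{Hn_h}/m')$, where $\mathbf G$ has independent $N(0,\Sigma_W)$ columns. By (5) and Lemma 1, its expected $(t)$-norm is at most $C\sqrt{\Gamma/m'}$.

For the second term, take independent random signs $\sigma_j$ and put $y_h=\sum_{j:L_j=h}\sigma_j\Delta_j$. Symmetrization gives
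$$\mathrm E\|F\|\le\frac{2\sqrt H}{m'}\,\mathrm E\Big\|\sum_hy_hy_h^\top\Big\|^{1/2}.$$
Given the labels, the $y_h$ are independent. Writing $\mathrm E'$ for this conditional expectation, (A2), (6) and (7) imply
$$\sum_h\mathrm E'y_hy_h^\top\preceq KHn_*\,\mathrm E\Delta\Delta^\top\preceq4KHn_*I,\qquad\mathrm E'\|y_h\|^4\le Cn_*^2\log^2(2H).$$
The second bound gives $\mathrm E'\max_h\|y_h\|^2\le C\sqrt H\,n_*\log(2H)$. Since $\log^2(2H)\le C\sqrt H$, Rudelson's inequality gives $\mathrm E'\|\sum_hy_hy_h^\top\|\le CHn_*$. Hence $\mathrm E\|F\|\le C\sqrt{H/m'}$, and (b) follows from Lemma 1.

*Part (c).* Write $\Sigma_W^{1/2}A=\Pi J$, where $\Pi$ has at most $H$ orthonormal columns and $\|J\|\le\sqrt K\|A\|$. Let $\mathbf U$ have rows $U_j^\top$, and put $S=\Pi^\top\mathbf U^\top\mathbf U\Pi/m'$. Then
$$(\hat\Sigma-\Sigma_W)A=\Sigma_W^{1/2}\Pi(S-I)J+\frac1{m'}\Sigma_W^{1/2}(I-\Pi\Pi^\top)\mathbf U^\top\mathbf U\Pi J .$$
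The Wishart bound gives $\mathrm E\|S-I\|\le C\sqrt{H/m'}$, which controls the first term.

The matrices $\mathbf U\Pi$ and $\mathbf U(I-\Pi\Pi^\top)$ are independent. So the second term has the law of $\mathbf GS^{1/2}J/\sqrt{m'}$, with $\mathbf G$ as in (5) and independent of $S$. Lemma 1 and (5) complete the proof. ∎

### A.3 Proof of Lemma 3

We have $k\Gamma\le2n\varepsilon_n^2$, so (A4) implies
$$\max(H^2,k\Gamma)/m\to0 .\tag{8}$$
For large $n$ it follows that $m_0\ge H\log H$. Also $m_l\ge\sqrt{m\Gamma}\ge H$ for $l<T$. Thus Lemma 2 applies to every batch.

*The residual.* Put $R_0=M$ and $R_{l+1}=(I-K^{-1}\Sigma_W)A_l$. Since $\|I-K^{-1}\Sigma_W\|\le\rho$ and $\|A_l\|\le K\rho^l$, we always have $\|R_l\|\le K\rho^l$ and $\|\hat B\|\le K^2$.

Let $a_l=\|\hat R_l-R_l\|_{(t)}/\mu_l$. Lemma 2, applied conditionally on the earlier batches, gives
$$\mathrm Ea_l\le C\rho^l\sqrt{\Gamma/m_l}\,/\mu_l\le C\kappa\rho^{l/4}.\tag{9}$$
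By Markov's inequality, all $a_l\le1$ with probability at least $1-C\kappa$. We work on this event.

Each $R_l$ is then feasible in (4). Hence $\|A_l-R_l\|_{(t)}\le2\mu_l$ and, by induction, $\|A_l\|_F\le\|R_l\|_F\le\rho^l\|M\|_F$. This proves the bound on $\|\hat B\|_F$.

The identity $K^{-1}\Sigma_WA_l=A_l-R_{l+1}$ gives
$$M-\Sigma_W\hat B=\sum_{l<T}(R_l-A_l)+R_T .$$
The $(t)$-norm of the right side is at most $2\sum_l\mu_l+K\rho^T\le C\kappa^{-1}\sqrt{\Gamma/m}$.

*The matrix $B^\circ$.* Let $\mathcal D_l(R)$ be the matrix of smallest Frobenius norm within $(t)$-distance $\mu_l$ of $R$. It equals $R$ minus the Frobenius projection of $R$ onto the $(t)$-ball of radius $\mu_l$. So $\mathcal D_l$ is 1-Lipschitz in Frobenius norm.

We claim that $\|\mathcal D_l(R)\|\le\|R\|$. Write $A=\mathcal D_l(R)$ and $F=R-A$. The ball is invariant under right multiplication by any orthogonal $O$, so the projection inequality gives $\operatorname{tr}(A^\top FO)\le\operatorname{tr}(A^\top F)$. This forces $A^\top F$ to be symmetric and positive semidefinite. Hence $R^\top R\succeq A^\top A$, which proves the claim.

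Define
$$R_0^\circ=M,\qquad A_l^\circ=\mathcal D_l(R_l^\circ),\qquad R_{l+1}^\circ=(I-K^{-1}\Sigma_W)A_l^\circ,\qquad B^\circ=K^{-1}\sum_{l<T}A_l^\circ .$$
The claim gives $\|B^\circ\|\le K^2$.

Now fix $l$, and abbreviate $R=R_l$, $a=a_l$ and $A=\mathcal D_l(R)$. By the claim, $(1-a)A+aR$ is feasible in (4). So $\|A_l\|_F\le\|A\|_F+a\|R\|_F$.

The matrix $A'=(A_l+aR)/(1+a)$ lies within $(t)$-distance $\mu_l$ of $R$. Its Frobenius norm is at most $\min(\|R\|_F,\|A\|_F+2a\|R\|_F)$. Since $A$ is the minimum-norm point of a convex set containing $A'$,
$$\|A'-A\|_F^2\le\|A'\|_F^2-\|A\|_F^2\le4a\|R\|_F^2 .$$
Also $\|A'-A_l\|_F\le2a\|R\|_F$. Therefore $\|A_l-\mathcal D_l(R_l)\|_F\le4\sqrt{a_l}\,\rho^l\|M\|_F$.

By the Lipschitz property,
$$\|A_l-A_l^\circ\|_F\le4\sqrt{a_l}\,\rho^l\|M\|_F+\rho\|A_{l-1}-A_{l-1}^\circ\|_F,$$
where the last term is absent for $l=0$. Summing over $l$ and using (9) finishes the proof. ∎

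### A.4 Proof of Theorem 1

Condition on $\mathcal F$, within the event on which (1) and the bounds of Lemma 3 hold. This event has probability tending to one. Write $\hat Z=Z-\delta^\top W$ and $r=g-\hat B^\top W$, so that $\phi=\hat Zr$. All moments of fixed order of $\hat Z$ and $\|r\|/\sqrt H$ are bounded.

*Part (a).* By (1), (2) and Lemmas 1 and 3,
$$\sqrt N\,\|\mathrm E\phi-\theta\|\le\frac{C\sqrt{nk\Gamma}}{\kappa m}\le\frac{C\varepsilon_n}{\kappa^2}\to0 .\tag{10}$$
By Cauchy–Schwarz and (8),
$$\mathrm E\|\phi-Zr\|^2=\mathrm E\{(\delta^\top W)^2\|r\|^2\}\le CHk/m\to0 .\tag{11}$$
The remainder in (a) is $N^{-1/2}\sum_j(\phi_j-Z_jr_j)$. Its mean vanishes by (10), and its total variance vanishes by (11).

*Part (b).* By (A3) and (11), $V\succeq I/(2K)$ for large $n$. Let $\bar\phi=\phi-\mathrm E\phi$ and $\eta=V^{-1/2}\bar\phi$. Theorem 1 of Bonis (2020) states that, for independent copies of a centered isotropic vector $\eta\in\mathbb R^H$ with finite fourth moment,
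$$\mathcal W_2\Big(N^{-1/2}\sum_j\eta_j,\ N(0,I_H)\Big)\le\frac{14H^{1/4}}{\sqrt N}\,\big\|\mathrm E(\eta\eta^\top\|\eta\|^2)\big\|_F^{1/2}.\tag{12}$$

Cauchy–Schwarz gives $\|\theta\|\le K$, so $\|\mathrm E\phi\|\le C$. Thus $\Upsilon=\|\bar\phi\|^2/H$ has bounded moments of every fixed order. Moreover,
$$\mathrm E(\Upsilon\bar\phi\bar\phi^\top)\preceq3\mathrm E(\Upsilon\hat Z^2gg^\top)+3\mathrm E(\Upsilon\hat Z^2\hat B^\top WW^\top\hat B)+3(\mathrm E\Upsilon)(\mathrm E\phi)(\mathrm E\phi)^\top .$$
By Hölder's inequality, the last two matrices have bounded operator norm, and hence Frobenius norm at most $C\sqrt H$. The first is diagonal, and
$$\|\mathrm E(\Upsilon\hat Z^2gg^\top)\|_F^2\le H^2\sum_hp_h\,\mathrm E\{\Upsilon^2\hat Z^4\,1(L=h)\}\le CH .$$

The Frobenius norm is monotone on positive semidefinite matrices, and $\|V^{-1}\|\le2K$. It follows that $\|\mathrm E(\eta\eta^\top\|\eta\|^2)\|_F\le CH^{3/2}$. The right side of (12) is therefore at most $CH/\sqrt N\to0$. Together with (10), this proves (b).

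The coupled Gaussian vector is built from $\mathcal F$, the final $N$ observations and external randomness, and it is standard normal given $\mathcal F$. It is therefore independent of $\mathcal F$ and the reserved batch jointly.

*Part (c).* The vector $N^{-1/2}\sum_jZ_j(\hat B-B^\circ)^\top W_j$ has conditional second moment at most $K^2\|\hat B-B^\circ\|_F^2$. This is $o_p(1)$ by Lemmas 2(a) and 3, which gives the expansion. The argument for (b), applied with $\delta=0$ and $B^\circ$ in place of $\hat B$, gives the Gaussian approximation. ∎

### A.5 Proof of Theorem 2

Continue with the conditioning of Section A.4. The matrix $S=V^{-1/2}\hat VV^{-1/2}$ is the sample covariance of $m$ copies of $\eta$. Since $\mathrm E\|\eta\|^4\le CH^2$, (8) gives
$$\mathrm E\|S-I\|_F\le CH/\sqrt m+H/m\to0 .$$
Thus $S$ is invertible with probability tending to one, and $\|S^{-1/2}-I\|_F=o_p(1)$.

The polar decomposition gives $\hat V^{-1/2}V^{1/2}=OS^{-1/2}$ with $O$ orthogonal. By Theorem 1(b), the statistic equals $OS^{-1/2}\xi$ up to a Euclidean error $o_p(1)$, where $\xi\sim N(0,I_H)$ is independent of $(O,S,\hat V)$.

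Given these matrices, $\mathrm E\|(S^{-1/2}-I)\xi\|^2=\|S^{-1/2}-I\|_F^2$. So the statistic is within $o_p(1)$ of $O\xi$, which is standard normal and independent of $\hat V$. ∎

### A.6 Proofs of Theorems 3 and 4

*Two families of laws.* Assume $s^2\log p\le n$. For a number $A\ge1$ with $Ak\le n$, put
$$c=c_0/18,\qquad\alpha^2=ck/n,\qquad\beta^2=cAk/n .$$
Then $\alpha,\beta\le1/2$ and $\alpha^2\le1/s$.

Take $s$ disjoint blocks of $\lfloor(p-1)/s\rfloor$ coordinates. Choose one coordinate uniformly and independently from each block. Let $v$ equal $s^{-1/2}$ on the chosen coordinates and zero elsewhere. Independently, let $u_{2j-1}=-u_{2j}$, for $j\le H/2$, be independent random signs, with $u_H=0$ if $H$ is odd.

In both families, $Y$ is the fixed point of slice $L$.

- Under $P_{u,v}$, let $W\sim N(0,I)$ and $X_i\mid W\sim N(\alpha v^\top W,1-\alpha^2)$. Let $P(L=h\mid X)=\{1+\beta u_h\operatorname{sign}(v^\top W)\}/H$.
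- Under $P'_u$, let $X\sim N(0,I)$ and $P(L=h\mid X)=\{1+\beta u_h\chi(X_i)\}/H$. Here $\chi(x)=\mathrm E_{P_{u,v}}\{\operatorname{sign}(v^\top W)\mid X_i=x\}$, which does not depend on $u$ or $v$.

All these laws have $p_h=1/H$ and covariance eigenvalues in $[1/2,3/2]$. Each is a mixture that puts weight $1/2$ on the law with the same predictors and an independent uniform label. The variance in (A3) is therefore at least $\frac12\operatorname{Var}(Z)\|a\|^2\ge\|a\|^2/4$. So the laws belong to $\mathcal P$. Direct calculation gives
$$\theta(P_{u,v})=0,\qquad\theta(P'_u)=\sqrt{2/\pi}\,\alpha\beta\,u/\sqrt H,\qquad\|\theta(P'_u)\|\ge\frac{ck\sqrt A}{2n}.\tag{13}$$

*Likelihood ratios for one observation.* Let $h_j$ be the orthonormal Hermite polynomials, and let $\lambda(x,w)=\sum_j\alpha^jh_j(x)h_j(w)$ be Mehler's kernel. Relative to $Q$, the two densities are
$$\ell_{u,v}=\lambda(X_i,v^\top W)\{1+\beta u_L\operatorname{sign}(v^\top W)\},\qquad\ell'_u=1+\beta u_L\chi(X_i)=\mathrm E_Q(\ell_{u,v}\mid X_i,L).$$

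Expand $\lambda(x,w)\operatorname{sign}(w)=\sum_jf_j(x)h_j(w)$, and put $\Psi(r)=\sum_jr^j\|f_j\|_{L^2(\gamma)}^2$. Then $f_0=\chi$. Since the sign function has mean zero and norm one, $\Psi(0)\le\alpha^2$. Also $\Psi(1)=(1-\alpha^2)^{-1}\le2$. Thus $0\le\Psi(r)\le\alpha^2+2r$ on $[0,1]$.

For two parameter pairs, put $q=u^\top u'/H$ and $r=v^\top v'=J/s$, where $J$ counts the common coordinates. Hermite orthogonality and $\mathrm E_Qu_L=0$ give
$$x_1:=\langle\ell_{u,v},\ell_{u',v'}\rangle-1=\frac{\alpha^2r}{1-\alpha^2r}+\beta^2q\Psi(r),$$
$$x_0:=\langle\ell_{u,v},\ell'_{u'}\rangle-1=\langle\ell'_u,\ell'_{u'}\rangle-1=\beta^2q\Psi(0).$$
If $J=0$, then $x_1=x_0$. If $J\ge1$, then $r\ge\alpha^2$, and so
$$n\max(|x_0|,|x_1|)\le3nr(\alpha^2+\beta^2|q|)=3cJ(1+A|q|)\log p .\tag{14}$$

*The full sample.* Let $\Xi_{u,v}$ be the difference of the densities of $P_{u,v}^n$ and $(P'_u)^n$ relative to $Q^n$. Let $\Xi^{\le D}_{u,v}$ be its projection onto functions of order $D$.

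The projection of a product density $\prod_j\ell_j$ is $\sum_{|S|\le D}\prod_{j\in S}(\ell_j-1)$, and the terms of this sum are orthogonal. Hence
$$\langle\Xi_{u,v}^{\le D},\Xi_{u',v'}^{\le D}\rangle=\sum_{j=1}^D\binom nj(x_1^j-x_0^j).$$

We use this identity in two cases, with $v$ and $v'$ independent in both.

1. The vectors $u,u'$ are independent, and $A=\max(1,\sqrt{H/D})$.
2. The vector $u=u'$ is fixed, $A=1$, and $D=n$.

In both cases $\mathrm E(1+A|q|)^j\le3^j$ for $j\le D$. If $A=1$, this follows from $|q|\le1$. Otherwise it follows from Khintchine's inequality, which gives $(\mathrm E|q|^j)^{1/j}\le\sqrt{2j/H}$.

The count $J$ is binomial and independent of $q$, with $P(J=j)\le(4s^2/p)^j/j!$. By (14), whenever $s^2\le p^{1-c_0}$,
$$\mathrm E\big|\langle\Xi_{u,v}^{\le D},\Xi_{u',v'}^{\le D}\rangle\big|\le2\mathrm E\{1(J\ge1)p^{9cJ}\}\le2\{\exp(4s^2p^{c_0/2-1})-1\}\le Cs^2p^{c_0/2-1}.\tag{15}$$

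*Proof of Theorem 4.* Use case 1, and let $\Xi=\mathrm E_{u,v}(u\,\Xi_{u,v}^{\le D}/\|u\|)$. This vector-valued function has mean zero under $Q^n$. By (15), $\mathrm E_Q\|\Xi\|^2\le Cp^{-c_0/2}/H$. Since $\tilde\theta$ has order $D$,
$$\Big|\mathrm E_{u,v}\frac{u^\top}{\|u\|}\big(\mathrm E_{P_{u,v}}\tilde\theta-\mathrm E_{P'_u}\tilde\theta\big)\Big|=|\mathrm E_Q(\tilde\theta^\top\Xi)|\le Cp^{-c_0/4}\Big\{\frac{\operatorname{tr}\operatorname{Cov}_Q(\tilde\theta)}H\Big\}^{1/2}.$$
By (13), the left side is at least $ck\sqrt A/(2n)$ minus twice the largest bias. Rearranging proves the theorem. ∎

*Proof of Theorem 3.* Replace $s$ by $\min(s,\lfloor\sqrt{n/\log p}\rfloor)$. This shrinks $\mathcal P$, ensures $s^2\log p\le n$, and preserves $\liminf k/\sqrt n>0$. Use case 2 with $u$ proportional to $\bar u$. By (15) and Cauchy–Schwarz, the total variation distance between $\mathrm E_vP_{u,v}^n$ and $(P'_u)^n$ tends to zero.

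Suppose the stated estimators exist, and let $T_n=\sqrt n\,\bar u^\top\tilde V^{-1/2}\tilde\theta$. Then $T_n$ is asymptotically $N(0,1)$ under $P_{u,v}$, uniformly in $v$. By the total variation bound, the same is true under $P'_u$.

Under $P'_u$, the assumed approximation also makes $T_n-b_n$ asymptotically $N(0,1)$, where
$$b_n=\sqrt n\,\|\theta(P'_u)\|\,\bar u^\top\tilde V^{-1/2}\bar u\ \ge\ \frac{ck}{2\sqrt n}\,(\bar u^\top\tilde V\bar u)^{-1/2}.$$
The inequality uses (13) and Jensen's inequality.

The nonnegative variable $\arctan T_n-\arctan(T_n-b_n)$ thus has expectation tending to zero. Since $T_n$ is tight, $b_n=o_p(1)$. This contradicts $\bar u^\top\tilde V\bar u=O_p(1)$. ∎

### A.7 Proof of Proposition 2

Let $X\sim N(0,I)$, so that $Z=X_i$. Draw $L$ uniformly from the first $H/2$ labels if $Z>0$, and from the other labels otherwise. Then $p_h=1/H$, $M=0$, and $\operatorname{Cov}(Zg)=I-\theta\theta^\top$ with $\|\theta\|^2=2/\pi$. Since $W$ is independent of $(Z,L)$, (A1)–(A3) hold.

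Let $S=n^{-1/2}\sum_j(Z_jg_j-\theta)$ and $\tau=\sqrt{H/n}$. Note that $\tau\to0$ and $1/H=o(\tau)$. With $\mathrm i=\sqrt{-1}$, a Taylor expansion gives
$$\log\mathrm Ee^{\mathrm iS_1}=n\log\Big(1+\frac{\mathrm Ee^{\mathrm i\tau|Z|}-1}H\Big)-\frac{\mathrm in\tau\,\mathrm E|Z|}H=-\frac12-\frac{\mathrm i\tau\,\mathrm E|Z|^3}6+o(\tau).$$

Consider the odd, 1-Lipschitz function
$$f(x)=H^{-1/2}\Big(\sum_{h\le H/2}\sin x_h-\sum_{h>H/2}\sin x_h\Big).$$
By symmetry, $\mathrm Ef(S)=\sqrt H\,\mathrm E\sin S_1\le-c'H/\sqrt n$ for some $c'>0$ and large $n$. Replacing one observation changes $f(S)$ by at most $(|Z_j|+|Z_j'|)/\sqrt n$. The Efron–Stein inequality therefore gives $\operatorname{Var}f(S)\le2$.

If the coupling existed, $f(S)$ would be within $o_p(1)$ of a symmetric random variable. The variance bound would then force $\mathrm Ef(S)$ to stay bounded, so $f(S)$ would be uniformly integrable. Every subsequential limit would be symmetric, giving $\mathrm Ef(S)\to0$. This is a contradiction. ∎
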